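# GHOST PARAMETERS: WHEN IS THE AVERAGE VOTE A P-VALUE?

Claude

*Autonomous unpublished manuscript*

### A finite-sample criterion for generalized p-values

## CONTENTS

1. Introduction
2. Votes and cycles
3. Ghost parameters in a group
4. A real ghost parameter without group structure
5. Examples

Annexes I and II. Bibliography.

## 1–INTRODUCTION.

Morel [Mor.] compares two one-sided hypotheses by letting decision rules vote. For a continuous statistic, the vote under the frontier distribution is the p-value. His last chapter treats a nuisance parameter, which he calls a ghost parameter. He inverts a second statistic to obtain a distribution for the ghost, and averages the p-value over it. For a normal mean this gives Student's p-value. In the analysis of variance it gives a quantity that he recommends for judging whether an effect is negligible. He proves nothing about its error rate.

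Averages of this kind are widely used as generalized p-values (cf. [TsuW]), and the Behrens–Fisher solution is one of them. They are exact in certain invariant problems. Elsewhere they rest mostly on simulation and on large-sample theory (cf. [HanI]). Finite-sample inequalities are scarce. One holds for complements of convex hypotheses about a normal mean with known covariance (cf. [Mar.]). Another is the conservativeness of the Behrens–Fisher solution, observed numerically in 1976 by Robinson [Rob.] and proved in 2026 by Taraldsen [Tar.]. That proof is the closest antecedent of the present work.

We show that the general question is decided by one derivative. Take the distance $T=|X|$ of a normal vector from the origin, with ghost $\eta=\log\sigma$. When $\eta$ varies, each quantile of $T$ moves. Let $v(t,\eta)$ be the velocity of the quantile currently located at $t$. We prove that the average vote is a valid p-value, at every level and for every number of degrees of freedom, if and only if $v(t,\eta)$ is nondecreasing in $\eta$. The criterion applies to any statistic with a smooth positive density, independent of the variance estimate.

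Our main result, Proposition 3.2.1, allows any number of ghosts, which may be means, variances or covariance matrices. The derivative of the velocity is then a matrix $M$. The largest probability of rejecting at nominal level $\alpha$, over all known error distributions, falls into exactly one of three cases:

- it equals $\alpha$ if $M$ is symmetric and positive semidefinite;
- it exceeds $\alpha$ but is at most $2\alpha$ if $M$ is positive semidefinite without being symmetric;
- it equals $1$ otherwise.

The factor 2 is attained in the supremum. As consequences, Morel's analysis-of-variance vote is valid in every dimension, while the opposite vote exceeds every nominal level. The Behrens–Fisher interval also remains valid when it is enlarged for a bounded bias or for a symmetric log-concave systematic error.

Several ideas are borrowed. Quantile velocities, and the location model obtained by freezing them, are due to Fraser, who uses them for local approximation (cf. [Fra.1], [Fra.2]). Here the frozen model gives a global bound. For the Behrens–Fisher problem it reduces to a weighted geometric mean, the device of [Tar.]. The distinction between short and long cycles comes from revealed preference [Hou.] and cyclic monotonicity [Roc.]. The count that gives the factor 2 is the tournament argument used for the jackknife+ [BarC].

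## 2–VOTES AND CYCLES.

### 2.1 DEFINITIONS.

Large values of a real statistic $T$ speak against the hypothesis. Until Section 5, the parameter of interest is fixed at the frontier of the hypothesis. Given $T=t$ and a second statistic $U=u$, the vote of [Mor.], §6, is

$$Q(t,u)=\int P_\upsilon(T\ge t)\,d\Lambda^{(t,u)}(\upsilon),$$

where $\Lambda^{(t,u)}$ is the distribution obtained for the ghost $\upsilon$.

This vote can be computed by simulation. One draws a fresh copy of the model's errors, deduces from it a value of the ghost and then a value of $T$, and records a favourable vote if that value is at least $t$. Once the true ghost is fixed, the actual error determines the observation. So $Q$ is the probability that a fresh error stands in a certain relation to the actual one.

**Definition 2.1.1**

> Let $\succeq$ be a reflexive relation with measurable graph on a measurable space. We read $e'\succeq e$ as "$e'$ votes for $e$". For a probability $P$, put $Q(e)=P\{e':e'\succeq e\}$.
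>
> The vote is *valid* if $P(Q\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$.
>
> A *cycle* of length $n$ is a sequence $e_1,\dots,e_n,e_{n+1}=e_1$ such that $e_{i+1}\not\succeq e_i$ for every $i$.

### 2.2 VALIDITY FOR ALL ERROR DISTRIBUTIONS.

**Proposition 2.2.1**

> 1) The vote is valid for every $P$ if and only if there is no cycle.
>
> 2) If there is no cycle of length two, then $P(Q\le\alpha)\le2\alpha$ for every $P$ and every $\alpha$.

**Proof**

Put $A=\{Q\le\alpha\}$. We may assume $P(A)>0$.

*I — Sufficient condition in 1).* If there is no cycle, every finite sequence has a term for which all its terms vote. Otherwise we could pass indefinitely from a term to one that does not vote for it, and would close a cycle.

Draw $n$ independent points from $P(\cdot\mid A)$. A given one receives all the votes with probability at most $(\alpha/P(A))^{n-1}$. Hence $1\le n(\alpha/P(A))^{n-1}$ for every $n$, which forces $P(A)\le\alpha$.

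*II — Necessary condition in 1).* Under the uniform distribution on a cycle of length $n$, we have $Q\le1-1/n$ with probability one.

*III — Property 2).* Of any two points, at least one votes for the other. By symmetry,

$$\tfrac12P(A)^2\le (P\otimes P)\{(e,e')\in A^2:e'\succeq e\}\le\alpha P(A).\qquad\blacksquare$$

To exclude cycles it suffices to find a real function $H$ such that

$$H(e')\ge H(e)\ \Longrightarrow\ e'\succeq e, \tag{1}$$

since $H$ would decrease strictly along a cycle. This function may depend on the true ghost, because the user never computes it.

## 3–GHOST PARAMETERS IN A GROUP.

### 3.1 THE VELOCITY OF THE QUANTILES.

Let $\mathcal G$ be a Lie group whose exponential map $\exp:\mathfrak g\to\mathcal G$ is a diffeomorphism. The main case is $(\mathbb R^m,+)$, which describes the logarithms of $m$ standard deviations. The affine group of the line describes a mean and a standard deviation. The triangular group with positive diagonal describes a covariance matrix through its Cholesky factor. Products of these groups are also allowed.

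For $\eta\in\mathcal G$ we consider the model

$$T=q(\eta,Z),\qquad U=\eta\,\varepsilon .$$

Here $q:\mathcal G\times J\to I$ is smooth, $I$ and $J$ are open intervals, $\partial_zq>0$, and each $q(\eta,\cdot)$ maps $J$ onto $I$. We denote its inverse by $\zeta(\eta,\cdot)$. The errors $(Z,\varepsilon)$ have a known distribution on $J\times\mathcal G$. With $(Z',\varepsilon')$ a fresh copy of them, the vote is

$$Q(t,u)=P\{q(u\,\varepsilon'^{-1},Z')\ge t\}. \tag{2}$$

Suppose, for example, that $T$ is independent of $U$ and has a jointly smooth distribution function $F_\eta(t)$, with positive density on $I$. We can take $q(\eta,\cdot)=F_\eta^{-1}$ and $Z$ uniform. Then (2) is the average of the p-value $1-F_\eta(t)$ over the fiducial distribution of $\eta$.

**Definition 3.1.1**

> For $a\in\mathfrak g$, write $X_a\varphi(\eta)=\frac{d}{ds}\varphi(\exp(sa)\eta)\big|_{s=0}$. The *velocity* and its derivative are
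> $$v_a(t,\eta)=(X_aq)(\eta,z)\big|_{z=\zeta(\eta,t)},\qquad M_{t,\eta}(a,b)=X_a v_b(t,\eta).$$
> The first derivative is taken at fixed $z$, the second at fixed $t$.

The bilinear form $M$ does not depend on the error distribution. When $\mathcal G=\mathbb R^m$ and $T$ has density $f_\eta$,

$$v=-\nabla_\eta F_\eta(t)/f_\eta(t),\qquad M_{ij}=\partial v_j/\partial\eta_i .$$

A prime on $v$ will denote $\partial_t$. The chain rule gives $X_aX_bq=M(a,b)+v_av_b'$. The fields $X_a$ are right invariant, so $[X_a,X_b]=-X_{[a,b]}$. Consequently

$$v_av_b'-v_bv_a'+v_{[a,b]}=M(b,a)-M(a,b). \tag{3}$$

Differentiating $\zeta(\eta,q(\eta,z))=z$ also gives

$$X_a\zeta=-v_a\,\partial_t\zeta. \tag{4}$$

Fix the true value $\eta_0$, and identify each error with the observation $(t,u)$ that it produces. For $g\in\mathcal G$ put

$$D_g(t)=q\bigl(\eta_0,\zeta(g\eta_0,t)\bigr).$$

This is the value that has, under $\eta_0$, the rank that $t$ has under $g\eta_0$. Each $D_g$ is an increasing diffeomorphism of $I$. If $u'=\eta_0\varepsilon'$, then $u\varepsilon'^{-1}=uu'^{-1}\eta_0$. Thus (2) is the vote of Definition 2.1.1 for the relation

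$$(t',u')\succeq(t,u)\iff t'\ge D_{uu'^{-1}}(t). \tag{5}$$

### 3.2 THE THREE POSSIBLE CASES.

Let $L(\alpha)$ be the supremum of $P_\eta\{Q(T,U)\le\alpha\}$ over all $\eta$ and all error distributions. In each case the vote is computed with the correct error distribution.

**Proposition 3.2.1 (main result)**

> Let $0<\alpha<1$.
>
> 1) If $M$ is symmetric and positive semidefinite at every $(t,\eta)$, then $L(\alpha)=\alpha$.
>
> 2) If $M(a,a)\ge0$ everywhere and for all $a$, but $M$ is somewhere not symmetric, then $\alpha<L(\alpha)\le2\alpha$.
>
> 3) If $M(a,a)<0$ for some $a$ at some point, then $L(\alpha)=1$.
>
> In cases 2) and 3), the level $\alpha$ is already exceeded for some independent errors $Z$ and $\varepsilon$ with smooth densities.

On $\mathbb R^m$, case 1) says that $\eta\mapsto v(t,\eta)$ is the gradient of a convex function for each $t$. Case 2) cannot occur with a single ghost.

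**Proof**

We always have $L(\alpha)\ge\alpha$, because $Q$ is uniform when $\varepsilon$ is constant and $Z$ is continuous.

*I — Comparison with the frozen velocity.*

Assume $M(a,a)\ge0$ everywhere. Fix $\eta_0$ and $a$. Let $y(s)$ be a maximal solution of $\dot y=v_a(y,\eta_0)$, defined at $s=0$, and let $s_0$ belong to its interval of definition. Put $\eta_s=\exp((s-s_0)a)\eta_0$. By (4),

$$\frac d{ds}\zeta(\eta_s,y(s))=\partial_t\zeta(\eta_s,y(s))\,\bigl[v_a(y(s),\eta_0)-v_a(y(s),\eta_s)\bigr],$$

where $\eta_0$ still denotes the true value. For fixed $y$, the function $r\mapsto v_a(y,\exp(ra)\eta_0)$ has derivative $M(a,a)\ge0$. The bracket is therefore nonnegative for $s\le s_0$ and nonpositive for $s\ge s_0$. So $\zeta(\eta_s,y(s))$ is largest at $s_0$, which means that

$$D_{\exp((s-s_0)a)}(y(s))\le y(s_0).$$

Applying this to the pairs $(s,0)$ and $(0,s)$ gives

$$D_{\exp(-sa)}(y(0))\le y(s)\le D_{\exp(sa)}^{-1}(y(0)).$$

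On bounded time intervals, $y$ thus stays in a compact subset of $I$. The field $v_a(\cdot,\eta_0)$ is therefore complete. Its flow at time one, $\Psi_a$, is an increasing diffeomorphism of $I$ with inverse $\Psi_{-a}$. Taking $s=-1$ in the lower bound, we obtain

$$D_{\exp a}(t)\le\Psi_{-a}(t). \tag{6}$$

This inequality is strict if $M(a,a)>0$ everywhere.

*II — The upper bound in 2).*

Write $uu'^{-1}=\exp a$. If $(t',u')\not\succeq(t,u)$, then $t'<\Psi_{-a}(t)$ by (5) and (6). Hence

$$t>\Psi_a(t')\ge D_{\exp(-a)}(t')=D_{u'u^{-1}}(t'),$$

that is, $(t,u)\succeq(t',u')$. There is no cycle of length two, and Proposition 2.2.1 applies.

*III — The upper bound in 1).*

We use the Lie–Palais theorem (cf. [Lee], Chapter 20). Let $a\mapsto v_a$ be a linear map from the Lie algebra of a simply connected group to complete smooth vector fields on a manifold, with $[v_a,v_b]=-v_{[a,b]}$. Then the group has a smooth left action in which $\exp a$ acts by the time-one flow of $v_a$.

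If $M$ is symmetric, (3) is exactly this bracket condition for the fields $v_a(\cdot,\eta_0)$. They are complete by part I. We obtain an action $(g,t)\mapsto g\cdot t$ by increasing maps, and (6) becomes $D_g(t)\le g^{-1}\cdot t$.

Put $H(t,u)=u^{-1}\cdot t$. If $H(t',u')\ge H(t,u)$, then

$$t'\ge (u'u^{-1})\cdot t\ge D_{uu'^{-1}}(t).$$

This is (1). There is no cycle, so the vote is valid for every error distribution.

*IV — Votes between nearby points.*

Fix $(t_0,\eta_0)$ and evaluate $v$, $v'$ and $M$ there. Given $a_1,\dots,a_n\in\mathfrak g$, real numbers $c_1,\dots,c_n$ and a small $\rho>0$, define $e_i=(t_i,u_i)$ by

$$u_i=\exp(\rho a_i)\eta_0,\qquad t_i=t_0+\rho v_{a_i}+\rho^2\bigl(\tfrac12v_{a_i}v'_{a_i}+c_i\bigr).$$

Put $\Delta_{ij}=D_{u_iu_j^{-1}}(t_i)-t_j$. Then $e_j\not\succeq e_i$ exactly when $\Delta_{ij}>0$. Annex I shows that

$$\Delta_{ij}=\rho^2\Bigl[c_i-c_j+M(a_j,a_i)-\tfrac12M(a_i,a_i)-\tfrac12M(a_j,a_j)\Bigr]+O(\rho^3). \tag{7}$$

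*V — Proof of 3).*

Choose a point where $M(a,a)<0$, and take $a_i=ia$ and $c_i=0$. The bracket in (7) equals $-\frac12(i-j)^2M(a,a)$, which is positive for $i\ne j$. For small $\rho$, each $e_i$ receives only its own vote. Under the uniform distribution on these points, $Q=1/n$ with probability one. It remains to take $n\ge1/\alpha$.

*VI — Failure with independent errors in cases 2) and 3).*

The set where $M$ is not symmetric positive semidefinite is open. It contains a point at which the linear form $a\mapsto v_a$ is nonzero, since otherwise $M$ would vanish on it. We work at such a point.

1st step: a cycle. We look for $a_1,\dots,a_n$, with indices taken modulo $n$, such that

$$C=\sum_iM(a_{i+1}-a_i,a_i)>0.$$

If $M(a,a)<0$ for some $a$, the two points $0$ and $a$ will do. Otherwise there are $a,b$ with $M(b,a)>M(a,b)$, and we take

$$a_i=\cos(2\pi i/n)\,a+\sin(2\pi i/n)\,b. \tag{8}$$

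Then $C$ is a Riemann sum that tends to $\pi[M(b,a)-M(a,b)]$, so it is positive for large $n$. In both cases, a small perturbation makes the numbers $v_{a_i}$ distinct and keeps $C>0$.

The $n$ brackets in (7) with $j=i+1$ add up to $C$. We can therefore choose the $c_i$ successively so that each equals $C/n$. For small $\rho$ we then have $\Delta_{i,i+1}>0$ for all $i$.

The gaps between the $t_j$ are of order $\rho$, whereas $\Delta_{ij}=O(\rho^2)$. Hence, for small $\rho$,

$$t_k<D_{u_iu_j^{-1}}(t_i)\quad\text{if } t_k<t_j,\ \text{ or if } k=j=i+1. \tag{9}$$

Fix $t_-<t_0<t_+$ in $I$. For small $\rho$, all the $t_j$ and all the $D_{u_iu_j^{-1}}(t_i)$ lie strictly between $t_-$ and $t_+$.

2nd step: the distribution. Under $\eta_0$, let $U$ be uniform on the $u_j$. Independently, let $T$ have mass $\beta/n$ at each $t_j$, mass $h$ at $t_+$, and the remaining mass at $t_-$. This defines independent errors. The event

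$$A=\bigcup_j\{U=u_j,\ T\ge t_j\}$$

has probability $h+\beta(n+1)/(2n)$.

Consider an observation in $A$ with $U=u_i$. By (9) and the monotonicity of $D_g$, every support point that votes for it lies in $A\setminus\{e_{i+1}\}$. Therefore $Q\le P(A)-\beta/n^2$ on $A$. For small $\beta>0$ we can choose $h$ so that this bound equals $\alpha$. Then

$$P(Q\le\alpha)\ge\alpha+\beta/n^2 .$$

Only finitely many strict inequalities between support points have been used. They persist when each atom of $T$ and of $U$ is replaced by a sufficiently concentrated smooth density. $\blacksquare$

Replacing $T$ by $-T$, and $Z$ by $-Z$, changes the sign of $M$. When there are no ties, it also changes $Q$ into $1-Q$. It follows that the vote is exactly uniform for all independent errors with smooth densities if and only if $M\equiv0$.

*Example: the factor 2 cannot be lowered.* Let $\mathcal G$ be the group of maps $\eta:x\mapsto\mu+\sigma x$ with $\sigma>0$, and let $T=(Z-\mu)/\sigma$. Let $a$ generate the dilations and $b$ the translations. Then $v_a=-t-\mu/\sigma$ and $v_b=-1/\sigma$, so

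$$M(a,a)=M(b,b)=0,\qquad M(a,b)=-M(b,a)=1/\sigma .$$

We are in case 2). Take the points (8) with $n$ odd and $c_i=0$. The bracket in (7) is $\sigma^{-1}\sin(2\pi(i-j)/n)$. For small $\rho$, each $e_i$ therefore receives the votes of exactly $(n+1)/2$ of these points.

Share a mass $\min\{1,2n\alpha/(n+1)\}$ equally among them. Put the rest at $(t_-,\eta_0)$, which votes for none of them. Then $Q\le\alpha$ at every $e_i$. Letting $n$ grow gives $L(\alpha)=\min\{1,2\alpha\}$.

### 3.3 AN UNKNOWN VARIANCE.

The necessary condition above uses specially chosen errors. For a single unknown variance, the usual errors already force it.

Let $\eta=\log\sigma$ and $U=\log S$, where $\nu S^2/\sigma^2$ has the $\chi^2_\nu$ distribution. Let $T$ be independent of $S$, with a jointly smooth distribution function $F_\eta(t)$ and a positive density $f_\eta$ on $I$. The distribution of $T$ does not depend on $\nu$. Here $M=\partial_\eta v$ is a number.

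**Proposition 3.3.1**

> The following properties are equivalent:
>
> i) the vote is valid at every $\sigma$, for every $\nu\ge1$;
>
> ii) the vote is valid at every $\sigma$, for infinitely many integers $\nu$;
>
> iii) $v(t,\eta)$ is nondecreasing in $\eta$, for every $t$.
>
> If $M>0$ everywhere, then for all $\nu$, $\sigma$ and $\alpha\in(0,1)$,
> $$P(Q\le\alpha)<\alpha<P(1-Q\le\alpha).$$

**Proof**

*I — The equivalence.* Proposition 3.2.1 shows that iii) implies i), and i) clearly implies ii). Let $t_\alpha$ be the upper $\alpha$-quantile of $T$ under $\eta$. Annex II shows that

$$P_\eta(Q\le\alpha)=\alpha-\frac{f_\eta(t_\alpha)\,M_{t_\alpha,\eta}}{2\nu}+O(\nu^{-3/2}). \tag{10}$$

Every point of $I$ is some $t_\alpha$. Hence ii) implies iii).

*II — The strict inequalities.* Fix the true value, and let $(T',U')$ be a fresh observation. With $H(t,u)=\Psi_{-u}(t)$, put

$$Q^*(t,u)=P\{H(T',U')\ge H(t,u)\}=P\{T'\ge\Psi_{U'-u}(t)\}.$$

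The variable $H(T,U)$ has no atom, so $Q^*(T,U)$ is uniform. Inequality (6) is strict for $a\ne0$, and $T'$ has a positive density. Hence $Q>Q^*$ everywhere.

Both functions are continuous on the connected set $I\times\mathbb R$. The nonempty proper open subset $\{Q^*<\alpha\}$ has a boundary point, at which $Q^*=\alpha<Q$. So the open set $\{Q^*<\alpha<Q\}$ is nonempty and has positive probability. This gives $P(Q\le\alpha)<\alpha$. The same inequality at level $1-\alpha$ gives $P(1-Q\le\alpha)>\alpha$. $\blacksquare$

Thus, if the first term of the large-sample expansion (10) is conservative at every level and every $\sigma$, the vote is valid down to one degree of freedom.

## 4–A REAL GHOST PARAMETER WITHOUT GROUP STRUCTURE.

### 4.1 THE VOTE AS AN AREA.

Definition 6.1.2 of [Mor.] requires neither a group nor the independence of $T$ and $U$. The sufficient condition has a version in that setting.

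Let $\upsilon$ range over an open interval. Let $F_\upsilon(t)$ be the distribution function of $T$, and $G_\upsilon(u\mid t)$ that of $U$ given $T=t$. We make two assumptions.

- The map $\Phi_\upsilon(t,u)=(F_\upsilon(t),G_\upsilon(u\mid t))$ is jointly smooth. For each $\upsilon$ it is a diffeomorphism of the sample space onto $(0,1)^2$.
- We have $\partial_\upsilon G<0$, and $G_\upsilon(u\mid t)$ decreases from $1$ to $0$ as $\upsilon$ increases.

The distribution $\Lambda^{(t,u)}$ then has distribution function $1-G_\upsilon(u\mid t)$.

As $\upsilon$ varies, $\Phi_\upsilon(t,u)$ traces a curve $x=\gamma_{t,u}(y)$, $0<y<1$, in the unit square. The vote is the area to the right of this curve:

$$Q(t,u)=\int_0^1\bigl(1-\gamma_{t,u}(y)\bigr)\,dy .$$

**Definition 4.1.1**

> The *slope* $\kappa(x,y,\upsilon)$ is the value of $\partial_\upsilon F/\partial_\upsilon G$ at the point $(t,u)=\Phi_\upsilon^{-1}(x,y)$.

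**Proposition 4.1.1**

> Suppose that $\kappa$ is nondecreasing in $\upsilon$. Suppose also that one of the following holds:
>
> a) for each $\upsilon$, the maximal solutions of $dx/dy=\kappa(x,y,\upsilon)$ in the square are defined on all of $(0,1)$;
>
> b) $T$ and $U$ are independent.
>
> Then the vote is valid at every $\upsilon$.
>
> In case b), let $v=-\partial_\upsilon F/f$ and $w=-\partial_\upsilon G/g$, where $f$ and $g$ are the two densities. The condition on $\kappa$ then says that $v(t,\upsilon)/w(u,\upsilon)$ is nondecreasing in $\upsilon$ for all $t$ and $u$.

**Proof**

Fix the true value $\upsilon_0$. Identify an observation with $(x_0,y_0)=\Phi_{\upsilon_0}(t,u)$, which is uniform on the square. Its curve $\gamma$ passes through this point, and $(x',y')$ votes for it when $x'\ge\gamma(y')$.

Along the curve, $\gamma'(y)=\kappa(\gamma(y),y,\upsilon(y))$, where $\upsilon(y)$ is decreasing and $\upsilon(y_0)=\upsilon_0$. Therefore $\gamma'\le\kappa(\gamma,y,\upsilon_0)$ for $y\ge y_0$, and the reverse inequality holds for $y\le y_0$.

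Let $\ell$ be the maximal solution of $\ell'=\kappa(\ell,y,\upsilon_0)$ through $(x_0,y_0)$. The comparison theorem for scalar differential equations gives

$$\gamma\le\ell\quad\text{wherever $\ell$ is defined.} \tag{11}$$

*1st case: a).* Put $H(x_0,y_0)=\ell(1/2)$. Solutions do not cross, so $H(x',y')\ge H(x_0,y_0)$ implies $x'\ge\ell(y')\ge\gamma(y')$. This is (1).

*2nd case: b).* We show that a) holds. Apply (11) to the observation $(\ell(y),y)$, and evaluate it at height $y_0$. This gives

$$F_{\tilde\upsilon(y)}\bigl(F_{\upsilon_0}^{-1}(\ell(y))\bigr)\le x_0,$$

where $\tilde\upsilon(y)$ is the solution of $G_{\tilde\upsilon}(G_{\upsilon_0}^{-1}(y))=y_0$. Hence

$$\gamma(y)\le\ell(y)\le F_{\upsilon_0}\bigl(F_{\tilde\upsilon(y)}^{-1}(x_0)\bigr).$$

Both bounds are continuous maps from $(0,1)$ into $(0,1)$. So $\ell$ is defined on all of $(0,1)$.

Finally, $\kappa=fv/(gw)$ in this case. Since $\partial_\upsilon f=-\partial_t(fv)$, the derivative of $fv$ at fixed $x$ is $(\partial_\upsilon+v\partial_t)(fv)=f\,\partial_\upsilon v$. Likewise, the derivative of $gw$ at fixed $y$ is $g\,\partial_\upsilon w$. Thus $\partial_\upsilon\kappa=(f/g)\,\partial_\upsilon(v/w)$. $\blacksquare$

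## 5–EXAMPLES.

Suppose that $T=\varphi(\eta,\omega)$, where $\eta$ is real and the distribution of $\omega$ is fixed. Then

$$v(t,\eta)=E[\partial_\eta\varphi(\eta,\omega)\mid T=t]. \tag{12}$$

To see this, differentiate $E\,h(T)$ for a smooth compactly supported $h$, once through $\varphi$ and once through $q$. Differentiation under the expectation is legitimate in all the examples below.

### 5.1 NEGLIGIBLE EFFECTS IN THE ANALYSIS OF VARIANCE.

Let $X\sim N_k(\mu,\sigma^2I)$, and let $\nu S^2/\sigma^2\sim\chi^2_\nu$ be independent of $X$. The hypothesis is $|\mu|\le r$. Let $e$ be a unit vector, and let $\tau$ be a spherical Student vector with $\nu$ degrees of freedom, independent of the data. The vote is

$$Q_r=P\{|re+S\tau|\ge|X|\ \mid X,S\}.$$

This is the quantity $Q^{(t,u)}([0,r^2])$ that [Mor.], §6.1, expands as a series, with $t=|X|^2$ and $u=\nu S^2$.

**Proposition 5.1.1**

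> Let $k\ge1$, $\nu\ge1$, $r>0$, $\sigma>0$ and $0<\alpha<1$.
>
> 1) If $|\mu|\le r$, then $P(Q_r\le\alpha)<\alpha$. The supremum of this probability over the hypothesis is $\alpha$.
>
> 2) If $|\mu|=r$, then $P(1-Q_r\le\alpha)>\alpha$.

**Proof**

Take $\mu=re$ and $T=|X|$, where $X=re+e^\eta N$ and $N$ is standard normal. Given $T=t$, the direction $\omega=X/t$ has a density on the unit sphere proportional to $\exp(\lambda\langle e,\omega\rangle)$, with $\lambda=rt/\sigma^2$. For $k=1$ the sphere is $\{-1,1\}$.

Let $A(\lambda)$ be the mean of $\langle e,\omega\rangle$ under this distribution. Its derivative $A'(\lambda)$ is the variance, which is positive. Since $\partial_\eta T=\langle X-re,\omega\rangle$, formula (12) gives

$$v=t-rA(\lambda),\qquad M=2r\lambda A'(\lambda)>0. \tag{13}$$

Proposition 3.3.1 yields both inequalities when $|\mu|=r$.

The vote is decreasing in $|X|$, and $|X|$ is independent of $S$ and stochastically increasing in $|\mu|$. The first inequality therefore extends to $|\mu|<r$. Finally, when $r/\sigma\to0$, $Q_r$ converges in distribution to the p-value of the $F$ test, which is uniform. This gives the supremum. $\blacksquare$

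Morel's distribution for $|\mu|^2$ therefore gives valid lower confidence bounds. Its upper bounds fall short of their nominal level whenever $\mu\ne0$.

For $k=1$ the vote is

$$Q_r=P\Bigl(\tau\ge\frac{|X|-r}S\ \Big|\ X,S\Bigr)+P\Bigl(\tau\ge\frac{|X|+r}S\ \Big|\ X,S\Bigr).$$

This is the formula of the TREAT p-value used in genomics, which [McCS] derive in a hierarchical model for the variances. Property 1) establishes its validity for the ordinary Student statistic at each fixed $\sigma$.

The quantity $1-Q_r$ is the equivalence p-value of Anderson and Hauck [AndH]. Their test is known to be liberal (cf. [BerH]). Property 2) shows that this happens at every level and every frontier point, and in every dimension.

### 5.2 SEVERAL VARIANCES AND A SYSTEMATIC ERROR.

Suppose now that $\sigma^2=\sigma_1^2+\dots+\sigma_m^2$. We observe $S_i=\sigma_iW_i$, where the positive vector $(W_i)$ has any known distribution and is independent of the other variables. The fiducial value of the variance is

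$$\sigma^{*2}=\sum_iS_i^2/W_i'^2 ,$$

where $(W_i')$ is a fresh copy of $(W_i)$. Below, $N'$ is a fresh standard normal variable of the appropriate dimension.

**Proposition 5.2.1**

> 1) *Bounded bias.* Let $X\sim N_k(\mu,\sigma^2I)$ with $|\mu|\le r$. The vote
> $$Q=P\{|re+\sigma^*N'|\ge|X|\ \mid X,(S_i)\}$$
> satisfies $P(Q\le\alpha)\le\alpha$ for every $\alpha\le1/2$.
>
> 2) *Random bias.* Let $X=B+\sigma N$ be real. Here $N$ is standard normal, and $B$ is independent of $N$ with a known symmetric log-concave density. With $B'$ a fresh copy of $B$, the vote
> $$Q=P\{|B'+\sigma^*N'|\ge|X|\ \mid X,(S_i)\}$$
> is valid at every level.

**Proof**

*I — Bounded bias.* As before, we may take $\mu=re$. If $|X|\le r$, then $Q>1/2$. Indeed, $|re+\sigma^*N'|\ge r$ holds whenever $\langle e,N'\rangle\ge0$, and with positive probability otherwise. So only observations with $|X|>r$ can lead to rejection.

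Put $p_i=\sigma_i^2/\sigma^2$, $\varepsilon=\sum p_i\log W_i$ and $\varepsilon'=\sum p_i\log W_i'$. As in [Tar.], we pass to a weighted geometric mean:

$$\log\sigma^*=\log\sigma+\tfrac12\log\sum_ip_i(W_i/W_i')^2\ \ge\ \log\sigma+\varepsilon-\varepsilon'.$$

For $t>r$ the velocity (13) is positive, so $P(|re+sN'|\ge t)$ increases with $s$. When $|X|>r$, the vote $Q$ is therefore at least the vote of the model with the single ghost $\log\sigma$ and $U=\log\sigma+\varepsilon$. That model has $M\ge0$. Its vote is valid by Proposition 3.2.1, whatever the distribution of $\varepsilon$.

*II — Random bias.* Let $g$ be the density of $B$, and take $T=|X|$. First regard $\log\sigma$ as the only ghost. By (12) and symmetry, the velocity is

$$\tilde v(t,\log\sigma)=E[\sigma N\mid X=t],\qquad t>0.$$

Given $X=t$, the variable $Y=|\sigma N|$ has a density proportional to

$$[g(y-t)+g(y+t)]\,e^{-y^2/(2\sigma^2)},\qquad y>0.$$

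This family has monotone likelihood ratio in $\sigma$. The mean of $\sigma N$ given $X=t$ and $Y=y$ is

$$y\,\frac{g(y-t)-g(y+t)}{g(y-t)+g(y+t)},$$

which does not depend on $\sigma$. By symmetry and log-concavity, $g(y+t)\le g(y-t)$, and the ratio $g(y+t)/g(y-t)$ is nonincreasing on the interval where it is defined. The conditional mean is thus nonnegative and nondecreasing in $y$. It follows that $\tilde v$ is nonnegative and nondecreasing in $\sigma$. This monotonicity of a posterior mean is also found in [Vae.].

A primitive $V(t,\cdot)$ of $\tilde v(t,\cdot)$ is therefore convex and nondecreasing. For the ghosts $\eta_i=\log\sigma_i$, the velocity is the gradient of

$$\eta\longmapsto V\Bigl(t,\ \tfrac12\log\sum_ie^{2\eta_i}\Bigr).$$

This function is convex, so case 1) of Proposition 3.2.1 applies. $\blacksquare$

With independent chi-squared variance estimates and $k=1$, the variable $\sigma^*N'$ is distributed as $\sum S_i\tau_i$, where the $\tau_i$ are independent Student variables. The case $r=0$ is then the Behrens–Fisher inequality of [Tar.].

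Property 1) shows that an estimate with bias at most $r$ may be given, as margin of error, the $(1-\alpha)$-quantile of $|r+\sum S_i\tau_i|$. This is a finite-sample version, with estimated variances, of the bias-aware intervals of [Don.].

Property 2) covers the symmetric coverage interval prescribed in [JCGM] for a linear measurement model whose systematic errors are independent and rectangular, triangular, trapezoidal or normal. Convolution preserves symmetry and log-concavity, so their sum satisfies the hypothesis. Coverage is understood on average over these errors.

### 5.3 TWO CLASSICAL GENERALIZED P-VALUES.

*A variance component.* In the balanced one-way random model with $n$ observations per group, consider the hypothesis that the between-group variance is at most $\theta_0>0$ (cf. [Wee.]). At the frontier, the between-group sum of squares is $T=(\sigma^2+n\theta_0)\chi^2$. Its velocity is $2t\sigma^2/(\sigma^2+n\theta_0)$, so $M>0$. The generalized p-value is valid at every level.

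*A lognormal mean.* For a normal sample, consider the hypothesis $\mu+\sigma^2/2\le c$ (cf. [KriM]). At the frontier, the sample mean is $T=c-\sigma^2/2+\sigma N/\sqrt n$. Here $v=t-c-\sigma^2/2$ and $M=-\sigma^2$. By Proposition 3.3.1 applied to $-T$, the generalized p-value exceeds every level at every frontier point. The one for the opposite hypothesis is valid.

Two questions are left open. With several ghosts and one prescribed error distribution, such as independent chi-squared variables, we have shown that case 1) of Proposition 3.2.1 is sufficient for validity, but not that it is necessary. And our results do not cover the half-corrected votes that [Mor.] uses for discrete observations.

## ANNEX I.

We prove (7). By (4),

$$\partial_sD_{\exp(sw)}(t)=-v_w(t,\exp(sw)\eta_0)\,\partial_tD_{\exp(sw)}(t).$$

At $s=0$ the map $D$ is the identity. Differentiating once more, we obtain, uniformly for $t$ near $t_0$,

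$$D_{\exp w}(t)=t-v_w+\tfrac12\bigl[v_wv_w'-M(w,w)\bigr]+O(|w|^3),$$

with the coefficients evaluated at $(t,\eta_0)$. The Baker–Campbell–Hausdorff formula gives $u_iu_j^{-1}=\exp w$, with

$$w=\rho(a_i-a_j)-\tfrac12\rho^2[a_i,a_j]+O(\rho^3).$$

Write $x_i=v_{a_i}$ and $y_i=v'_{a_i}$ at $(t_0,\eta_0)$. Then

$$v_w(t_i,\eta_0)=\rho(x_i-x_j)+\rho^2\bigl[x_i(y_i-y_j)-\tfrac12v_{[a_i,a_j]}\bigr]+O(\rho^3).$$

The terms of order $\rho$ in $\Delta_{ij}$ cancel. The coefficient of $\rho^2$ is

$$c_i-c_j+\tfrac12(x_iy_i-x_jy_j)-x_i(y_i-y_j)+\tfrac12v_{[a_i,a_j]}+\tfrac12(x_i-x_j)(y_i-y_j)-\tfrac12M(a_i-a_j,a_i-a_j).$$

It simplifies to

$$c_i-c_j+\tfrac12\bigl(x_iy_j-x_jy_i+v_{[a_i,a_j]}\bigr)-\tfrac12M(a_i-a_j,a_i-a_j).$$

By (3), the first parenthesis equals $M(a_j,a_i)-M(a_i,a_j)$. Expanding the last term gives (7).

## ANNEX II.

We prove (10). The cumulants of the logarithm of a gamma variable give, for $\varepsilon=\frac12\log(\chi^2_\nu/\nu)$,

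$$m_1=E\varepsilon=O(\nu^{-1}),\qquad m_2=E\varepsilon^2=\frac1{2\nu}+O(\nu^{-2}),\qquad E|\varepsilon|^3=O(\nu^{-3/2}).$$

The function $\bar F(t,\eta)=1-F_\eta(t)$ is smooth and bounded. Taylor's formula gives, locally uniformly,

$$Q(t,u)=E\bar F(t,u-\varepsilon)=\bar F(t,u)+R(t,u)+O(\nu^{-3/2}),\qquad R=-m_1\partial_\eta\bar F+\tfrac12m_2\partial_\eta^2\bar F.$$

Let $t_\alpha(u)$ and $b(u)$ be the unique solutions in $t$ of $\bar F(t,u)=\alpha$ and of $Q(t,u)=\alpha$. Since $f>0$, we have, uniformly for $|u-\eta|\le1$,

$$b(u)=t_\alpha(u)+\frac{R(t_\alpha(u),u)}{f_u(t_\alpha(u))}+O(\nu^{-3/2}).$$

Rejection means $T\ge b(\eta+\varepsilon)$, and $P(|\varepsilon|>1)=O(\nu^{-3/2})$. Therefore

$$P_\eta(Q\le\alpha)=E\bar F(t_\alpha(\eta+\varepsilon),\eta)-R(t_\alpha(\eta),\eta)+O(\nu^{-3/2}).$$

The first two derivatives of $t_\alpha$ are $v$ and $M+vv'$. The expectation on the right is thus

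$$\alpha-m_1fv-\tfrac12m_2\bigl[v\,\partial_t(fv)+fM\bigr]+O(\nu^{-3/2}).$$

Moreover $\partial_\eta\bar F=fv$ and $\partial_\eta^2\bar F=fM-v\,\partial_t(fv)$, so

$$R=-m_1fv+\tfrac12m_2\bigl[fM-v\,\partial_t(fv)\bigr].$$

Subtraction leaves $\alpha-m_2fM+O(\nu^{-3/2})$, which is (10).

## BIBLIOGRAPHY

[AndH] S. Anderson, W.W. Hauck. A new procedure for testing equivalence in comparative bioavailability and other clinical trials. *Comm. Statist. Theory Methods*, 12, p. 2663-2692, 1983.

[BarC] R.F. Barber, E.J. Candès, A. Ramdas, R.J. Tibshirani. Predictive inference with the jackknife+. *Ann. Statist.*, 49, p. 486-507, 2021.

[BerH] R.L. Berger, J.C. Hsu. Bioequivalence trials, intersection-union tests and equivalence confidence sets. *Statist. Science*, 11, p. 283-319, 1996.

[Don.] D.L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 22, p. 238-270, 1994.

[Fra.1] D.A.S. Fraser. Local conditional sufficiency. *J. Roy. Statist. Soc. B*, 26, p. 52-62, 1964.

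[Fra.2] D.A.S. Fraser. Is Bayes posterior just quick and dirty confidence? *Statist. Science*, 26, p. 299-316, 2011.

[HanI] J. Hannig, H. Iyer, P. Patterson. Fiducial generalized confidence intervals. *J. Amer. Statist. Assoc.*, 101, p. 254-269, 2006.

[Hou.] H.S. Houthakker. Revealed preference and the utility function. *Economica*, 17, p. 159-174, 1950.

[JCGM] Joint Committee for Guides in Metrology. *Supplement 1 to the Guide to the expression of uncertainty in measurement.* JCGM 101, 2008.

[KriM] K. Krishnamoorthy, T. Mathew. Inferences on the means of lognormal distributions using generalized p-values and generalized confidence intervals. *J. Statist. Plann. Inference*, 115, p. 103-121, 2003.

[Lee] J.M. Lee. *Introduction to smooth manifolds (second edition).* Springer, New York, 2013.

[Mar.] R. Martin. Which statistical hypotheses are afflicted with false confidence? arXiv:2404.16228, 2024.

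[McCS] D.J. McCarthy, G.K. Smyth. Testing significance relative to a fold-change threshold is a TREAT. *Bioinformatics*, 25, p. 765-771, 2009.

[Mor.] G. Morel. *Expertises : procédures statistiques d'aide à la décision.* Université de Tours, 1997; arXiv, 2006.

[Rob.] G.K. Robinson. Properties of Student's t and of the Behrens–Fisher solution to the two means problem. *Ann. Statist.*, 4, p. 963-971, 1976.

[Roc.] R.T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.*, 17, p. 497-510, 1966.

[Tar.] G. Taraldsen. Validity of the Behrens–Fisher solution. arXiv:2611.06987, 2026.

[TsuW] K.-W. Tsui, S. Weerahandi. Generalized p-values in significance testing of hypotheses in the presence of nuisance parameters. *J. Amer. Statist. Assoc.*, 84, p. 602-607, 1989.

[Vae.] M. Vaeth. Imprecision attenuates updating. Preprint, 2025.

[Wee.] S. Weerahandi. Testing variance components in mixed models with generalized p values. *J. Amer. Statist. Assoc.*, 86, p. 151-153, 1991.
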